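\documentclass[onecolumn]{autart}
\usepackage{cite}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsfonts,enumerate,times}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\diff}[1]{\operatorname{d}\!{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Exact Power Tracking of Heterogeneous Populations of TCLs by Set-Point Control: A Sharp Gevrey Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Aggregate power tracking control, chattering, Gevrey classes, inverse first-passage problem, thermostatically controlled loads.
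\end{keyword}

\begin{abstract}
This paper asks which power profiles a population of thermostatically controlled loads (TCLs) can consume exactly when the only control is a common, continuous set-point offset. The population is a heterogeneous continuum of first-order loads with nondegenerate noise and no forced switches, and it initially has loads close to both switching points. A trackable profile must be continuous and locally of bounded variation, start from the initial power, and stay strictly between zero and full power. Among such profiles, we prove that every piecewise monotone one, and every one of Gevrey order at most 2, is produced by exactly one continuous offset. The order 2 is sharp: at constant ambient temperature, every larger Gevrey class contains a profile that forces the set-point to chatter in finite time. We also show that proportional feedback of the aggregate power is globally well posed for every gain and every continuous reference with the same initial value and range restrictions. Its error is at most inversely proportional to the gain. For the two classes of profiles above, the feedback offsets converge to the exact one as the gain increases.
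\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{Sec:intro}
A simple way to obtain demand response from thermostatically controlled loads (TCLs), such as air conditioners, is to broadcast a common shift of their temperature set-points \cite{Callaway}. Each unit then keeps its own thermostat, and the population is described by a pair of Fokker-Planck equations coupled at the ends of a moving deadband \cite{Malhame}. Controllers for the aggregate power have been designed from linearized responses \cite{Kundu}, by integral action \cite{Ghaffari}, and by input-output linearization \cite{ZLZL,ZZL,ZZZ}.

The last approach meets an obstacle. As computed by Zhang, Zheng and Zhu \cite{ZZZ}, the time derivative of the total power is a difference of two diffusive boundary fluxes, and the control does not appear in it. They therefore track a modified output, which also counts the loads lying outside the deadband, and prove finite-time input-to-state stability of its error, with the boundary fluxes treated as a disturbance. A weighted power is used for a similar reason in \cite{ZLZL,ZZL}. The grid, however, receives the total power. This raises the question studied here: \emph{which profiles of the total power can be produced exactly by moving the deadband, and does the profile determine the motion?} Necessary conditions for tracking are known for a different actuation, probabilistic switching \cite{Paccagnan}. We know of no existence or uniqueness result for exact tracking by set-point control of noisy loads.

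The closest mathematical results come from two other fields. In the inverse first-passage problem, one seeks a barrier that a diffusion first hits at a time with a prescribed law. Existence and uniqueness hold among semicontinuous barriers \cite{Anulova,CCCS,EJ}, and the barrier is continuous if the hitting rate is bounded below \cite[Section~8]{EJ}. A thermostat has two rigidly linked barriers, a load absorbed at one of them starts out towards the other, and only the difference of the two hitting rates is prescribed. For identical loads, zero drift and constant power, our problem formally becomes the price formation model of Lasry and Lions \cite{LL}, which is well posed \cite{CGGK} and can be transformed into the heat equation \cite{CMP}. Varying masses were introduced in \cite{MTW} by rescaling the densities, which preserves this transformation. Here the masses vary through the free boundary, the drift depends on the temperature, and the loads differ from one another, so that we have to argue differently.

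We work with an arbitrary distribution of load parameters on a compact set, with nondegenerate noise and without forced switches. The initial population must have loads close to both switching points. All references are continuous, start from the initial power, and stay strictly between zero and full power. The results are as follows:
\begin{itemize}
\item The total power determines the continuous set-point offset that produced it.
\item A reference of locally bounded variation is tracked exactly if, to the left of each positive time, its upward or its downward variation is exponentially small. This covers all piecewise monotone references, with no restriction on the ramp rate.
\item Proportional feedback of the total power is globally well posed for every gain $k$, and its error is $O(1/k)$. Under the preceding condition, its offset converges to the exact one as $k\to\infty$.
\item References of locally bounded variation and of Gevrey order at most $2$ are trackable. At constant ambient temperature, this fails for every order greater than $2$. In particular, $C^\infty$ smoothness does not suffice.
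\end{itemize}

The order $2$ is familiar from motion planning for the heat equation \cite{LMR,MRR}, where the output is observed at a distance from the actuator and is necessarily smooth. It arises here for a different reason. A TCL population can follow a monotone profile as rough as the Cantor function. The obstruction is an accumulation of reversals, which can deplete the loads near both switching points, so that the set-point must cross a gap infinitely often.

Section~\ref{Sec:not} collects the notations and two probabilistic estimates. Section~\ref{Sec:model} describes the model and the problem. Section~\ref{Sec:control} contains the tracking results, and Section~\ref{Sec:sharp} the Gevrey threshold. Section~\ref{Sec:concl} concludes, and an analyticity lemma is proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations and preliminaries}\label{Sec:not}
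\subsection{Notations}
We write $\RR_{\geq0}$ and $\RR_{>0}$ for the nonnegative and the positive reals, and set $\mathrm{sgn}(0):=0$. For a function $f$ on an interval $J$, the upward variation, the downward variation and the oscillation are denoted by $V^+(f;J)$, $V^-(f;J)$ and $\operatorname{osc}_J f$. If $f$ is continuous and of bounded variation, then $V^\pm(f;[s,t])$ is continuous in $(s,t)$.

For $\nu\geq1$, the Gevrey class $G^\nu$ consists of the functions $f\in C^\infty(\RR_{>0})$ such that, on each compact subset of $\RR_{>0}$, there is a constant $M$ with $|f^{(n)}|\leq M^{n+1}(n!)^\nu$ for all $n\geq0$. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Two estimates for It\^o processes}
Let $W$ be a Wiener process for a filtration $(\mathcal F_t)$, and let $\diff{X_t}=\alpha_t\diff{t}+\sigma\diff{W_t}$, where $\sigma\in[\sigma_-,\sigma_+]\subset\RR_{>0}$ is $\mathcal F_0$-measurable. Fix $K,L>0$ such that $|\alpha_t|\leq L$ whenever $|X_t|\leq K+1$, and put $c_0:=1/(8\sigma_+^2)$. The following two facts are standard.

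\begin{lemma}\label{Lem:upper}
Let $0<\gamma\leq1$, $0<\tau\leq\gamma/(2L)$ and $p:=2\exp(-c_0\gamma^2/\tau)$.
\begin{enumerate}
\item[(i)] For a stopping time $\zeta$, we have $\PP(\sup_{r\leq\tau}|X_{\zeta+r}-X_\zeta|\geq\gamma\mid\mathcal F_\zeta)\leq p$ on $\{\zeta<\infty,\ |X_\zeta|\leq K\}$.
\item[(ii)] Let $J\subset[-K,K]$ be an $\mathcal F_0$-measurable interval of length $\gamma$. If $p\leq1/2$, the expected number of upcrossings of $J$ during a time interval of length $\tau$ is at most $2p$. The same holds for downcrossings.
\end{enumerate}
\end{lemma}
\begin{pf*}{Proof.}
Until the displacement reaches $\gamma$, the drift contributes at most $\gamma/2$. The event in (i) thus requires $\sup_{r\leq\tau}|W_{\zeta+r}-W_\zeta|\geq\gamma/(2\sigma_+)$, which has probability at most $p$. Applying (i) at the beginning of each crossing shows that $m$ upcrossings have probability at most $p^m$, which gives (ii). $\hfill\blacksquare$
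\end{pf*}

\begin{lemma}\label{Lem:tube}
Let $0<\rho\leq1$, and let $\varphi$ be an $\mathcal F_s$-measurable path on $[s,s+\tau]$ with $\varphi(s)=X_s$. On the event that $|\varphi|\leq K$ and $\varphi$ is $\Lambda$-Lipschitz,
\begin{align*}
\PP\Big(\sup_{[s,s+\tau]}|X-\varphi|<\rho\Bigm|\mathcal F_s\Big)\geq
\PP\Big(\sup_{[0,\tau]}|W|<\rho/\sigma_+\Big)^2\exp\Big(-\frac{2(L^2+\Lambda^2)\tau}{\sigma_-^2}\Big)>0.
\end{align*}
\end{lemma}
\begin{pf*}{Proof.}
Until $X$ leaves the tube, the drift of $(X-\varphi)/\sigma$ is bounded by $(L+\Lambda)/\sigma_-$. Remove it by Girsanov's theorem. The density has conditional second moment at most $\exp((L+\Lambda)^2\tau/\sigma_-^2)$, and the Cauchy-Schwarz inequality gives the claim. $\hfill\blacksquare$
\end{pf*}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical model and problem specification}\label{Sec:model}
\subsection{Dynamics of individual TCLs}
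The temperature $X_t$ and the mode $S_t\in\{0,1\}$ (OFF, ON) of a cooling load obey \cite{Malhame,Callaway,ZZZ}
\begin{align}\label{eq:sde}
\diff{X_t}=\alpha_{S_t}(X_t,t)\diff{t}+\sigma\diff{W_t},\qquad \alpha_i(x,t):=a(x_a(t)-x)-\kappa i .
\end{align}
Here $x_a$ is the ambient temperature, $1/a$ is the thermal time constant, and $\kappa$ is the cooling rate. The load draws the electric power $q$ when it is ON. Its nominal deadband is $[\xl,\xu]$, and a broadcast offset $b(t)$ moves it to $[\xl+b(t),\xu+b(t)]$. With $Z_t:=X_t-b(t)$, the thermostat follows two rules:
\begin{enumerate}
\item[(R1)] $S_t=1$ if $Z_t\geq\xu$, and $S_t=0$ if $Z_t\leq\xl$.
\item[(R2)] Let $s<t$. If $(S_s,S_t)=(0,1)$, then $Z_r\geq\xu$ for some $r\in(s,t]$. If $(S_s,S_t)=(1,0)$, then $Z_r\leq\xl$ for some $r\in(s,t]$.
\end{enumerate}
The controls of interest form the set
\begin{align*}
\mathcal U:=\{b\in C(\RR_{\geq0}):\ b(0)=0\}.
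\end{align*}
As an auxiliary class we use \emph{sampled offsets}, which vanish at $0$ and are constant on each interval $(jh,(j+1)h]$, $j\geq0$, for some $h>0$. The \emph{time set} $\TT$ of an offset is $\RR_{\geq0}$ in the first case and $\{0,h,2h,\dots\}$ in the second. In both cases, solving the linear equation \eqref{eq:sde} from one switch to the next gives an almost surely unique solution, with finitely many switches in bounded time.

\subsection{Dynamics of the aggregate population}
A heterogeneous continuum of loads is described by a random parameter vector $\theta:=(a,\kappa,\sigma,q,\xl,\xu)$ and a random initial state, with $(\theta,X_0,S_0)$ independent of $W$. The total power per load is
\begin{align}\label{eq:output}
y[b](t):=\EE[qS_t],\qquad y_0:=\EE[qS_0],\qquad y_{\max}:=\EE[q].
\end{align}
The value $y[b](t)$ depends only on the restriction of $b$ to $[0,t]$.

For smooth $b$ and given $\theta$, the densities $f_0$ and $f_1$ of the two modes vanish above $\xu+b$ and below $\xl+b$, respectively, and solve the coupled Fokker-Planck equations
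\begin{align}\label{eq:FP}
\partial_tf_i=\partial_x\Big(\frac{\sigma^2}{2}\partial_xf_i-\alpha_if_i\Big)+(2i-1)\big(J_0\,\delta_{\xu+b}-J_1\,\delta_{\xl+b}\big),\qquad i=0,1,
\end{align}
where $J_i$ is the diffusive flux of $f_i$ into its absorbing boundary. Hence $\dot y=\EE[q(J_0-J_1)]$. Since our offsets are only continuous, the proofs use \eqref{eq:sde} rather than \eqref{eq:FP}.

\begin{remark}
The output \eqref{eq:output} is the quantity called $y_{\mathrm{total}}$ in \cite{ZZZ}. We take the individual model of that paper without forced switches, and we do not add reflecting walls at extreme temperatures. Equation~\eqref{eq:FP} is written in the fixed temperature frame. The drift term $-u=-\dot b$, which is included in the equations of \cite{ZZZ}, appears in our model only in the frame attached to the deadband.
\end{remark}

\subsection{Problem statement and basic assumptions}
The following assumptions hold throughout the paper.
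\begin{enumerate}
\item[(P)] $\theta$ takes values in a compact set $\Theta$ on which $a,\kappa,\sigma,q>0$ and $\xl<\xu$. The function $x_a$ is bounded and continuous.
\item[(F1)] $X_0$ is bounded, $X_0<\xu$ on $\{S_0=0\}$, and $X_0>\xl$ on $\{S_0=1\}$.
\item[(F2)] For every $\rho>0$, we have $\PP(S_0=0,X_0>\xu-\rho)>0$ and $\PP(S_0=1,X_0<\xl+\rho)>0$.
\end{enumerate}
Conditions (F1) and (F2) hold, for instance, if both modes are spread uniformly over the deadband, as in the simulations of \cite{ZZZ}. We denote by $q_\pm$ and $\sigma_\pm$ the extreme values of $q$ and $\sigma$ on $\Theta$, and set
\begin{align*}
&\delta_0:=\min_\Theta(\xu-\xl),\qquad \gamma_0:=\min\{1,\delta_0/2\},\qquad v_0:=\max_\Theta\frac{\sigma^2}{2a},\\
&K_0:=\|X_0\|_\infty+\|x_a\|_\infty+\max_\Theta\big(\kappa/a+|\xl|+|\xu|\big).
\end{align*}
Lemmas~\ref{Lem:upper} and~\ref{Lem:tube} apply to \eqref{eq:sde} for every $K$, with a constant $L$ that does not depend on the offset.

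\begin{definition}
A reference $y_d:\RR_{\geq0}\to\RR$ is \emph{trackable} if $y[b]=y_d$ for some $b\in\mathcal U$.
\end{definition}

We consider three conditions on the reference.
\begin{enumerate}
\item[(Y1)] $y_d$ is continuous, $y_d(0)=y_0$, and $0<y_d<y_{\max}$.
\item[(Y2)] $y_d$ has bounded variation on compact subintervals of $\RR_{\geq0}$.
\item[(Y3)] For each $t_0>0$ there are $c>0$ and a sign $*\in\{+,-\}$ such that $V^*(y_d;[t_0-\tau,t_0])\leq\exp(-c/\tau)$ for all sufficiently small $\tau>0$.
\end{enumerate}
The first two are necessary for tracking, by statement (i) below.

\begin{lemma}\label{Lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $b\in\mathcal U$, the function $y[b]$ satisfies (Y1) and (Y2).
\item[(ii)] Let $b$ be continuous or sampled, and put $E:=y_{\max}\exp(-(|b(t)|-K_0)^2/(2v_0))$. Then $y[b](t)\leq E$ if $b(t)\geq K_0$, and $y_{\max}-y[b](t)\leq E$ if $b(t)\leq-K_0$.
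\item[(iii)] If continuous or sampled offsets $b_n$ converge locally uniformly to $b\in\mathcal U$, then $y[b_n]\to y[b]$ pointwise.
\item[(iv)] If a sampled offset is fixed on $[0,s]$, $s\in\TT$, then $y[b](s+h)$ depends continuously on its value on $(s,s+h]$.
\end{enumerate}
\end{lemma}
\begin{pf*}{Proof.}
Let $\QQ$ be a probability under which $(\theta,X_0,S_0)$ has the given law and $\diff{X_t}=\alpha_0(X_t,t)\diff{t}+\sigma\diff{W_t}$. For this $X$, which does not depend on $b$, rules (R1) and (R2) define a process $S[b]$. By Girsanov's theorem, the controlled load has on $[0,t]$ the law of $(X,S[b])$ under $\mathcal D_t[b]\,\QQ$, where
\begin{align}\label{eq:girsanov}
\mathcal D_t[b]:=\exp\Big(-\frac{\kappa}{\sigma}\int_0^tS_r[b]\diff{W_r}-\frac{\kappa^2}{2\sigma^2}\int_0^tS_r[b]\diff{r}\Big).
\end{align}

(i) For $t>0$ and given $\theta$, the law of $X_t$ is equivalent to the Lebesgue measure by \eqref{eq:girsanov}. Hence $0<y[b](t)<y_{\max}$, and almost surely no switch occurs at $t$, so that $y[b]$ is continuous at $t$. At $t=0$, use (F1) and (F2). On an interval where $\operatorname{osc}b\leq\delta_0/2$, the temperature moves by at least $\gamma_0$ between two switches. If the interval is short, Lemma~\ref{Lem:upper}(i) bounds the expected number of switches in it by $2$. This gives (Y2).

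(ii) Let $\xi_t:=\sigma\int_0^t\mathrm e^{-a(t-r)}\diff{W_r}$. Given $\theta$, it is a centered Gaussian variable of variance at most $v_0$. By variation of constants, $X_t-\xi_t$ is within $K_0$ of both $\xl$ and $\xu$. By (R1), $S_t=1$ implies $\xi_t>b(t)-K_0$, and $S_t=0$ implies $\xi_t<b(t)+K_0$. The Gaussian tail bound gives the claim.

(iii), (iv) Put $s:=0$ in case (iii). In case (iv), let $b_n\to b$ be offsets that agree on $[0,s]$. Fix $t>s$, with $t\leq s+h$ in case (iv). Then $Z=X-b$ is continuous on $(s,t]$.

We first exclude contact without crossing, as in \cite{CCCS,EJ}. Take rationals $s<r_1<r_2<t$, and condition under $\QQ$ on $\theta$ and on the noise increments after $r_1$. The maximum and the minimum of $Z$ on $[r_1,r_2]$ are strictly increasing functions of $X_{r_1}$, which has a density. Thus, almost surely, neither $\xl$ nor $\xu$ is a local extreme value of $Z$ in $(s,t)$, and $Z_t\notin\{\xl,\xu\}$.

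Suppose that $S_t[b]=1$. By (R1) and (R2) there are two possibilities. In the first, some $r\in(s,t]$ satisfies $Z_r\geq\xu$ and $\min_{[r,t]}Z>\xl$, and by the above we may choose it with $Z_r>\xu$. In the second, $S_s=1$ and $Z>\xl$ on $(s,t]$. Then $Z_{s+}>\xl$ almost surely. This follows from (F1) in case (iii), and in case (iv) from the fact that a nondegenerate diffusion started at a level crosses it immediately. Hence $\inf_{(s,t]}Z>\xl$. Both possibilities persist under small uniform perturbations of $Z$, so that $S_t[b_n]=1$ for large $n$. The case $S_t[b]=0$ is symmetric.

Therefore $S_t[b_n]\to S_t[b]$ almost surely for each such $t$. It follows that $\mathcal D_t[b_n]\to\mathcal D_t[b]$ in probability, and in $L^1(\QQ)$ by Scheff\'e's lemma. Since $y[b](t)=\EE_\QQ[qS_t[b]\mathcal D_t[b]]$, both claims follow. $\hfill\blacksquare$
\end{pf*}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
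\section{Control design and well-posedness analysis}\label{Sec:control}
Exact tracking and proportional feedback with gain $k$ are the cases $\varepsilon=0$ and $\varepsilon=1/k$ of the equation
\begin{align}\label{eq:main}
y[b](t)=y_d(t)+\varepsilon b(t),\qquad t\in\TT .
\end{align}
We state the results first. We then prove that \eqref{eq:main} has at most one continuous solution, and construct it as a limit of sampled offsets.

\subsection{Control design}
For a reference satisfying (Y1), let
\begin{align}\label{eq:B}
B(t):=K_0+\Big(2v_0\log\frac{y_{\max}}{\min\{y_d(t),\,y_{\max}-y_d(t)\}}\Big)^{1/2}.
\end{align}

\begin{theorem}[Exact tracking]\label{Thm:exact}
If $y_d$ satisfies (Y1)--(Y3), there is exactly one $b_\infty\in\mathcal U$ such that $y[b_\infty]=y_d$. It satisfies $|b_\infty(t)|\leq B(t)$, and its restriction to $[0,t]$ is determined by that of $y_d$.
\end{theorem}

\begin{theorem}[Power feedback]\label{Thm:feedback}
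If $y_d$ satisfies (Y1), then for every $k>0$ there is exactly one $b_k\in\mathcal U$ such that
\begin{align}\label{eq:feedback}
b_k(t)=k\big(y[b_k](t)-y_d(t)\big),\qquad t\geq0 .
\end{align}
The tracking error satisfies $|y[b_k](t)-y_d(t)|\leq B(t)/k$ for all $t\geq0$. If (Y2) and (Y3) also hold, then $b_k\to b_\infty$ locally uniformly as $k\to\infty$.
\end{theorem}

\begin{remark}
Conditions (Y2) and (Y3) hold if $y_d$ is piecewise monotone, that is, if each compact interval splits into finitely many intervals of monotonicity. This includes piecewise polynomial profiles such as those used in \cite{ZZZ}. If only the requirement $y_d(0)=y_0$ fails, one can join $y_0$ to the reference by a linear ramp. Exact tracking is then achieved after any prescribed positive time.
\end{remark}

\begin{remark}
The law \eqref{eq:feedback} uses neither the parameters nor the temperatures of the loads. Its error bound is uniform in time if $y_d$ stays away from $0$ and $y_{\max}$. If $b_\infty$ is broadcast to $N$ independent loads drawn from the population, their average power at time $t$ has mean $y_d(t)$ and standard deviation at most $q_+/(2\sqrt N)$.
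\end{remark}

\subsection{Uniqueness of the set-point}
\begin{theorem}[Uniqueness]\label{Thm:unique}
Let $\varepsilon\geq0$, and let $b_1,b_2\in C([0,T])$ vanish at $0$. If $y[b_1]-\varepsilon b_1=y[b_2]-\varepsilon b_2$ on $[0,T]$, then $b_1=b_2$.
\end{theorem}

The proof integrates $\mathrm{sgn}(b_2-b_1)$ against the difference of the two powers. The next switch of each load contributes with a definite sign, path by path. The later switches contribute a lower-order term, because the load has to cross the deadband first.

\begin{pf*}{Proof of Theorem~\ref{Thm:unique}.}
Suppose that $t_0:=\sup\{t: b_1=b_2\text{ on }[0,t]\}<T$. The two populations agree at $t_0$. Absorbing $b_1(t_0)$ into $\xl$ and $\xu$, we may assume that $b_j(t_0)=0$. Let $\rho:=\gamma_0/4$. Choose $t_1\in(t_0,T]$ such that $|b_j|\leq\rho$ on $[t_0,t_1]$, and such that a load within $\rho$ of $\xl$ or $\xu$ moves by $\gamma_0$ in time $t_1-t_0$ with probability at most $1/2$.

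\emph{Step 1: A renewal identity.} Call $\xi=(\theta,i,x,s)$, with $s\in[t_0,t_1]$, a \emph{start} if either $i=0$ and $x<\xu+\min_jb_j(s)$, or $i=1$ and $x>\xl+\max_jb_j(s)$. Under $\PP_\xi$, let $X$ start from $(x,s)$ and follow \eqref{eq:sde} with the mode frozen at $i$. Let $\tau_j$ be the first time it hits $\xu+b_j$ if $i=0$, or $\xl+b_j$ if $i=1$, with $\tau_j:=\infty$ if there is no hit up to $t_1$. Define
\begin{align*}
Q_jF(\xi):=\EE_\xi\big[F(\theta,1-i,X_{\tau_j},\tau_j);\ \tau_j\leq t_1\big].
\end{align*}
Since $8\rho\leq\delta_0$, the state after a switch is again a start, and the following switch requires a displacement of at least $\gamma_0$. Hence $Q_j^n1\leq2^{1-n}$ for $n\geq1$. Let $m$ be the law of $(\theta,S_{t_0},X_{t_0},t_0)$, which is a start by (R1). The measure $M_j:=\sum_{n\geq0}mQ_j^n$ has mass at most $3$.

Fix $t\in(t_0,t_1]$, and put
\begin{align*}
\varsigma(r):=\mathrm{sgn}(b_2(r)-b_1(r))\,\ind_{\{r\leq t\}},\qquad \psi(\xi):=q(2i-1)\varsigma(s),\qquad H:=\sum_{n\geq1}Q_2^n\psi .
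\end{align*}
Then $|H|\leq2q_+$ and $m\psi=0$. Summing over the switches and using the strong Markov property gives $\int_{t_0}^t\varsigma\diff{y[b_j]}=M_j\psi$. From $M_1=m+M_1Q_1$ we get $M_1(I-Q_2)=m+M_1(Q_1-Q_2)$. Apply this to $\psi+H$, which satisfies $(I-Q_2)(\psi+H)=\psi$ and $m(\psi+H)=M_2\psi$. We obtain
\begin{align}\label{eq:renewal}
\int_{t_0}^t\varsigma\diff{(y[b_1]-y[b_2])}=M_1(Q_1-Q_2)\psi+M_1(Q_1-Q_2)H .
\end{align}
We estimate both terms by means of
\begin{align*}
d(r):=\int\PP_\xi(\tau_1\wedge\tau_2\leq r<\tau_1\vee\tau_2)\,M_1(\diff{\xi})\in[0,3],
\end{align*}
a function that does not depend on $t$.

\emph{Step 2: The next switch.} Let $i=0$. If $\tau_1<\tau_2$, then $b_1(\tau_1)<b_2(\tau_1)$, so that $\varsigma(\tau_1)=\ind_{\{\tau_1\leq t\}}$, while $\varsigma(\tau_2)\leq\ind_{\{\tau_2\leq t\}}$. If $\tau_2<\tau_1$, then $\varsigma(\tau_2)=-\ind_{\{\tau_2\leq t\}}$, while $\varsigma(\tau_1)\geq-\ind_{\{\tau_1\leq t\}}$. In all cases,
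\begin{align*}
\varsigma(\tau_1)-\varsigma(\tau_2)\geq\ind_{\{\tau_1\wedge\tau_2\leq t<\tau_1\vee\tau_2\}} .
\end{align*}
For $i=1$ the same inequality holds with $-\varsigma$ in place of $\varsigma$, which matches the sign in $\psi$. Hence
\begin{align}\label{eq:first}
M_1(Q_1-Q_2)\psi\geq q_-d(t).
\end{align}

\emph{Step 3: The later switches.} Let $\mathcal L_i:=\frac{\sigma^2}{2}\partial_{xx}+\alpha_i\partial_x$, and consider again a start with $i=0$. On the strip $|x-\xu|<3\rho$, $s\geq t_0$, set $g(x,s):=H(\theta,1,x,s)$ for $s<t$, and $g:=0$ for $s\geq t$. An ON load does not switch in this strip. By the strong Markov property, the bounded function $g$ therefore has the mean value property for the ON diffusion, and it is a $C^{2,1}$ solution of $\partial_sg+\mathcal L_1g=0$. The interior gradient estimate gives $|\partial_xg|\leq C$ for $|x-\xu|\leq2\rho$, uniformly in $\theta$, $s$ and $t$. For these two classical facts see \cite{Friedman}; the coefficients become smooth after translating $x$ by a bounded solution of $\dot z=a(x_a-z)$.

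Let $\chi$ be a smooth cutoff that equals $1$ for $|x-\xu|\leq\rho$ and is supported in $|x-\xu|<2\rho$. Then
\begin{align*}
(\partial_s+\mathcal L_0)(\chi g)=(\kappa\chi+\sigma^2\chi')\partial_xg+g\,\mathcal L_0\chi
\end{align*}
is bounded by a constant. Moreover, $Q_jH(\xi)=\EE_\xi[(\chi g)(X_{\tau_j\wedge t},\tau_j\wedge t)]$. Dynkin's formula yields $|(Q_1-Q_2)H(\xi)|\leq C\,\EE_\xi|\tau_1\wedge t-\tau_2\wedge t|$. The case $i=1$ is treated in the same way near $\xl$. Integrating with respect to $M_1$, we obtain
\begin{align}\label{eq:second}
|M_1(Q_1-Q_2)H|\leq C\int_{t_0}^td(r)\diff{r}.
\end{align}

\emph{Step 4: Conclusion.} If $\varepsilon=0$, the left-hand side of \eqref{eq:renewal} vanishes. If $\varepsilon>0$, then $b_1-b_2$ is continuous and of bounded variation by Lemma~\ref{Lem:basic}(i), and the left-hand side equals $-\varepsilon|b_1(t)-b_2(t)|\leq0$. Thus \eqref{eq:renewal}--\eqref{eq:second} give $q_-d(t)\leq C\int_{t_0}^td(r)\diff{r}$, and $d=0$ on $(t_0,t_1]$ by Gronwall's inequality.

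However, $b_1(r)\neq b_2(r)$ for some $r\in(t_0,t_1]$. From any start at time $t_0$, there is a Lipschitz path that stays strictly on the non-switching side of one of its two barriers on $[t_0,r]$ and ends strictly beyond the other. Since $M_1\geq m$, Lemma~\ref{Lem:tube} gives $d(r)>0$, a contradiction. $\hfill\blacksquare$
\end{pf*}

\subsection{Exclusion of chattering}
Suppose that the offset was low a short time ago. While it is close to its recent maximum, hardly any load can turn ON, so the loads that turn OFF must show up in the downward variation of the reference. The next lemma makes this quantitative.

\begin{lemma}\label{Lem:key}
Let $\ell\in\RR$ and $0<\gamma\leq\gamma_0$. There is $\tau_0>0$, depending only on $\ell$, $\gamma$ and the data in (P), with the following property. Let a continuous or sampled offset $b$ solve \eqref{eq:main} with $\varepsilon\geq0$. Let $s,t\in\TT$ satisfy $0<t-s\leq\tau_0$ and
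\begin{align}\label{eq:levels}
b(s)\leq\ell-\gamma,\qquad b\leq\ell+\gamma\ \text{ on }[s,t)\cap\TT,\qquad b(t)>\ell .
\end{align}
Let $G:=\{S_s=1,\ \xl+\ell<X<\xu+\ell\text{ on }[s,t],\ X_t\leq\xl+b(t)\}$. Then
\begin{subequations}
\begin{align}
\varepsilon(b(t)-\ell)&\leq\operatorname{osc}_{[s,t]}y_d+4q_+\exp\big(-c_0\gamma^2/(t-s)\big),\label{eq:keya}\\
q_-\PP(G)&\leq V^-(y_d;[s,t])+4q_+\exp\big(-c_0\gamma^2/(t-s)\big).\label{eq:keyb}
\end{align}
\end{subequations}
\end{lemma}
\begin{pf*}{Proof.}
Write $y:=y[b]$. Let $[s_j,t_j]$ be the closures of the connected components of $\{r\in(s,t]:b(r)>\ell\}$. Their endpoints belong to $\TT$. We have $b(s_j)\leq\ell$, $b\geq\ell$ on $(s_j,t_j]$, and $b\leq\ell+\gamma$ on $[s,s_j]$. By \eqref{eq:main},
\begin{align}\label{eq:increment}
y(t_j)-y(s_j)\geq y_d(t_j)-y_d(s_j)+\varepsilon(b(t_j)-\ell).
\end{align}
Let $N^\pm$ be the number of indices $j$ with $S_{t_j}-S_{s_j}=\pm1$.

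By (R2), each interval counted by $N^+$ contains a time at which $X\geq\xu+\ell$. Between two such intervals the load turns OFF, at a temperature at most $\xl+\ell+\gamma\leq\xu+\ell-\gamma$. The same happens before the first such interval if $S_s=1$, whereas $S_s=0$ implies $X_s<\xu+b(s)\leq\xu+\ell-\gamma$. Thus $N^+$ is at most the number of upcrossings of $[\xu+\ell-\gamma,\xu+\ell]$ during $[s,t]$. For small $\tau_0$, Lemma~\ref{Lem:upper}(ii) gives
\begin{align}\label{eq:Nplus}
\EE N^+\leq4\exp\big(-c_0\gamma^2/(t-s)\big).
\end{align}
One of the intervals ends at $t$, and on it $y(t_j)-y(s_j)\leq q_+\EE N^+$. Together with \eqref{eq:increment}, this proves \eqref{eq:keya}.

On $G$, the load is ON at $s$ and OFF at $t$. It can turn OFF only when $b>\ell$, and it cannot turn ON when $b\geq\ell$. Its first switch therefore takes place in one of the intervals and is not reversed within that interval. Hence $N^-\geq\ind_G$. Summing \eqref{eq:increment} over $j$, we get
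\begin{align*}
-V^-(y_d;[s,t])\leq\sum_j\big(y(t_j)-y(s_j)\big)=\EE[q(N^+-N^-)]\leq q_+\EE N^+-q_-\PP(G),
\end{align*}
and \eqref{eq:keyb} follows from \eqref{eq:Nplus}. $\hfill\blacksquare$
\end{pf*}

\begin{remark}\label{Rem:mirror}
This subsection uses the drift only through its local bounds. The arguments are therefore invariant under the reflection $(X,S,b,\xl,\xu,y_d)\mapsto(-X,1-S,-b,-\xu,-\xl,y_{\max}-y_d)$. In the reflected lemma, \eqref{eq:levels} becomes $b(s)\geq\ell+\gamma$, $b\geq\ell-\gamma$ on $[s,t)\cap\TT$, and $b(t)<\ell$. Inequality \eqref{eq:keyb} then holds with $V^+$ and with the event $\{S_s=0,\ \xl+\ell<X<\xu+\ell\text{ on }[s,t],\ X_t\geq\xu+b(t)\}$.
\end{remark}

\begin{lemma}\label{Lem:compact}
Let $y_d$ satisfy (Y1). For each $n$, let $b_n$ be continuous, or sampled with $h=2^{-n}$, and let it solve \eqref{eq:main} on its time set $\TT_n$ with a parameter $\varepsilon_n\geq0$. Suppose that $\varepsilon_n\to\varepsilon$, and that either $\varepsilon>0$ or (Y2) and (Y3) hold. Then $|b_n|\leq B$ on $\TT_n$, and every subsequence of $(b_n)$ has a further subsequence that converges locally uniformly to an element of $\mathcal U$.
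\end{lemma}
\begin{pf*}{Proof.}
If $t\in\TT_n$ and $b_n(t)\geq K_0$, then $y_d(t)\leq y[b_n](t)$, and Lemma~\ref{Lem:basic}(ii) gives $b_n(t)\leq B(t)$. The lower bound is symmetric. By the Arzel\`a-Ascoli argument, it remains to exclude that, along a subsequence, $b_n(t_n')-b_n(t_n'')$ stays above a positive constant while $t_n',t_n''\to t_0$.

Assume that this happens, and let $\overline B$ bound all $|b_n|$ on $[0,t_0+1]$. Put
\begin{align*}
\beta^+:=\limsup_{n\to\infty,\ t\to t_0}b_n(t),\qquad \beta^-:=\liminf_{n\to\infty,\ t\to t_0}b_n(t).
\end{align*}
Pass to a subsequence along which $\beta^+$ is attained, recompute $\beta^-$, and pass to a subsequence along which it is attained as well. We obtain $t_n^\pm\in\TT_n$ with $t_n^\pm\to t_0$ and $b_n(t_n^\pm)\to\beta^\pm$, and still $\beta^+>\beta^-$. Let
\begin{align*}
\gamma:=\min\{\gamma_0,(\beta^+-\beta^-)/5\}.
\end{align*}

\emph{Case 1: $\varepsilon>0$.} By Remark~\ref{Rem:mirror}, we may assume that $t_n^-<t_n^+$ for infinitely many $n$. Apply \eqref{eq:keya} with $s=t_n^-$, $t=t_n^+$ and $\ell=\beta^+-\gamma/2$. In the limit we get $\varepsilon\gamma/2\leq0$, a contradiction.

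\emph{Case 2: $\varepsilon=0$ and $t_0=0$.} Since $b_n(0)=0$, we may assume by reflection that $\beta^+>0$. By (F1) and (F2), the law of $X_0-\xl$ on $\{S_0=1\}$ has a point $z\in(0,\beta^+)$ in its support. Decrease $\gamma$ so that $2\gamma\leq z$ and $z+\gamma<\beta^+$, and let $\ell:=z-\gamma/2$. Let $t_n$ be the first point of $\TT_n$ at which $b_n\geq\ell+\gamma$. For large $n$ we have $t_n\leq t_n^+$, and \eqref{eq:levels} holds with $s=0$ and $t=t_n$. The event $G$ contains
\begin{align*}
\{S_0=1,\ |X-\xl-z|<\gamma/2\text{ on }[0,1]\},
\end{align*}
whose probability is bounded below, independently of $n$, by Lemma~\ref{Lem:tube}. The right-hand side of \eqref{eq:keyb} tends to $0$ by (Y1) and (Y2), a contradiction.

\emph{Case 3: $\varepsilon=0$ and $t_0>0$.} By reflection, we may assume that (Y3) holds at $t_0$ for $V^-$, with a constant $c$.

\emph{Step 1: The offsets are high just before $t_0$.} Choose $\rho\in(0,\gamma/4]$ so small that
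\begin{align}\label{eq:rho}
50\rho^2/\sigma_-^2<\min\{c,\,c_0\gamma^2\}.
\end{align}
Choose $\tau_\rho\in(0,\min\{t_0,1\})$ such that $\beta^--\rho\leq b_n\leq\beta^++\rho$ on $[t_0-\tau_\rho,t_0+\tau_\rho]$ for large $n$, and set $\ell:=\beta^+-3\rho$. Let $0<\tau\leq\min\{\tau_\rho,\tau_0\}/3$. Suppose that, along a subsequence, there are points
\begin{align}\label{eq:low}
s_n\in\TT_n\quad\text{with}\quad s_n\to t_0-\tau\quad\text{and}\quad b_n(s_n)\leq\beta^+-2\gamma .
\end{align}
Then \eqref{eq:levels} holds with $s=s_n$ and $t=t_n^+$ for large $n$. We bound $\PP(G)$ from below by using two consecutive tubes of radius $\rho$.

The first tube surrounds the polygonal path with the values $X_0$, $\xu+\overline B+2\rho$ and $\xl+\beta^++2\rho$ at the times $0$, $t_0-\tau_\rho$ and $s_n$. Its slopes are bounded independently of $\tau$ and of large $n$. A load in this tube is ON at $t_0-\tau_\rho$ and then stays above $\xl+\beta^++\rho$. Hence $S_{s_n}=1$.

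The second tube surrounds the segment from $X_{s_n}$ at time $s_n$ to $\xl+\beta^+-2\rho$ at time $t_n^+$, whose slope is at most $5\rho/(t_n^+-s_n)$ in absolute value. In this tube we have $\xl+\ell<X<\xl+\ell+7\rho<\xu+\ell$, and $X_{t_n^+}<\xl+\beta^+-\rho<\xl+b_n(t_n^+)$ for large $n$.

Thus $G$ contains the intersection of the two tubes. Apply Lemma~\ref{Lem:tube} to each of them, and let $n\to\infty$ in \eqref{eq:keyb}. With a constant $m_\rho>0$ independent of $\tau$, we obtain
\begin{align*}
m_\rho\exp\Big(-\frac{50\rho^2}{\sigma_-^2\tau}\Big)\leq V^-(y_d;[t_0-\tau,t_0])+4q_+\exp\Big(-\frac{c_0\gamma^2}{\tau}\Big).
\end{align*}
By (Y3) and \eqref{eq:rho}, there is $\tau_1\in(0,\min\{\tau_\rho,\tau_0\}/3]$ such that this inequality fails for all $\tau\leq\tau_1$. So \eqref{eq:low} is impossible for these $\tau$. Every value of $b_n$ is also taken at a point of $\TT_n$ within distance $2^{-n}$. By compactness, for each $\tau\in(0,\tau_1)$ and all large $n$,
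\begin{align}\label{eq:high}
b_n>\beta^+-2\gamma\geq\beta^-+3\gamma\quad\text{on }[t_0-\tau_1,t_0-\tau].
\end{align}

\emph{Step 2: They cannot then drop to $\beta^-$.} Now let $\ell:=\beta^-+\gamma/2$, and let $\tau\in(0,\tau_1/2)$ be small. Let $s_n$ be the first point of $\TT_n$ in $[t_0-\tau,\infty)$. Then \eqref{eq:high} holds up to $s_n$, and the reflected form of \eqref{eq:levels} holds with $s=s_n$ and $t=t_n^-$ for large $n$.

Consider the polygonal path with the values $X_0$, $\xl-\overline B-1$ and $\xu+\beta^-+\gamma/4$ at the times $0$, $t_0-\tau_1$ and $t_0-\tau_1/2$, which then stays constant until $t_0+1$. The tube of radius $\gamma/8$ around it has probability at least $m_0>0$, independently of $\tau$ and $n$. A load in this tube is OFF at $t_0-\tau_1$, and by \eqref{eq:high} it remains OFF until $s_n$. On $[s_n,t_n^-]$ it satisfies $\gamma/8<X-\xu-\beta^-<3\gamma/8$. For large $n$, the tube is therefore contained in the event of Remark~\ref{Rem:mirror}. Letting $n\to\infty$, we get
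\begin{align*}
q_-m_0\leq V^+(y_d;[t_0-\tau,t_0])+4q_+\exp(-c_0\gamma^2/\tau).
\end{align*}
The right-hand side tends to $0$ as $\tau\to0$, which is a contradiction. $\hfill\blacksquare$
\end{pf*}

\begin{pf*}{Proof of Theorems~\ref{Thm:exact} and~\ref{Thm:feedback}.}
Let $\varepsilon=0$ or $\varepsilon=1/k$. We match the reference at the sampling times, as is done for the inverse first-passage problem in \cite{Anulova}. Let $h=2^{-n}$, and suppose that a sampled offset $b_n$ has been chosen on $[0,s]$, $s\in\TT_n$. Let $\beta$ be its value on $(s,s+h]$. By Lemma~\ref{Lem:basic}(ii) and (iv), $y[b_n](s+h)$ is continuous in $\beta$, tends to $0$ as $\beta\to+\infty$, and tends to $y_{\max}$ as $\beta\to-\infty$. By (Y1), some $\beta$ therefore satisfies $y[b_n](s+h)=y_d(s+h)+\varepsilon\beta$. By induction, $b_n$ solves \eqref{eq:main} on $\TT_n$.

By Lemma~\ref{Lem:compact}, a subsequence converges to some $b\in\mathcal U$ with $|b|\leq B$. By Lemma~\ref{Lem:basic}(iii), $b$ solves \eqref{eq:main} at all dyadic times, and hence at all times by continuity. Uniqueness and causality follow from Theorem~\ref{Thm:unique}, and the error bound follows from \eqref{eq:feedback} and $|b_k|\leq B$.

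Finally, assume (Y2) and (Y3), and let $k_n\to\infty$. Lemma~\ref{Lem:compact} applies to $b_{k_n}$ with $\varepsilon_n=1/k_n$. By Lemma~\ref{Lem:basic}(iii), every limit point $b$ satisfies $y[b]=y_d$, and so it equals $b_\infty$. $\hfill\blacksquare$
\end{pf*}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the tracking condition}\label{Sec:sharp}
\subsection{The Gevrey threshold}
\begin{theorem}[Gevrey threshold]\label{Thm:gevrey}
The following statements hold.
\begin{enumerate}
\item[(i)] If $1\leq\nu\leq2$, every reference in $G^\nu$ that satisfies (Y1) and (Y2) also satisfies (Y3), and is therefore trackable.
\item[(ii)] Let $x_a$ be constant, $\nu>2$ and $T>0$. There is a reference in $G^\nu$ that satisfies (Y1) and (Y2), is real analytic on $(0,T)$ and constant on $[T,\infty)$, and is not trackable. The unique continuous offset that vanishes at $0$ and tracks it on $[0,T)$ is bounded and has no limit at $T$.
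\end{enumerate}
\end{theorem}

For (ii), we prescribe a chattering offset and show that the power it generates is smooth. The power turns out to be very flat at $T$, and the next lemma converts this flatness into bounds on the derivatives.

\begin{lemma}\label{Lem:analytic}
Let $x_a$ be constant and $0<t_*<T$. There is a constant $C$ with the following property. Let $b\in C([0,T))$ satisfy $b(0)=0$ and $|b|\leq1$, and let $t_*\leq t_1<t_1+R\leq T$. Suppose that $b$ extends holomorphically to the disc $|w-t_1|<R$, with $|b|+|b'|\leq\Lambda$ there, where $\Lambda\geq1$. Then $y[b]$ extends holomorphically from $(t_1,t_1+R)$ to the sector
\begin{align*}
\{t_1+w:\ 0<|w|<R,\ |\arg w|<\pi/4\},
\end{align*}
and the extension is bounded by $C\exp(C\Lambda^2R)$.
\end{lemma}
This lemma is proved in the appendix.

\subsection{Proof of Theorem~\ref{Thm:gevrey}}
(i) Fix $t_0>0$. If some derivative of $y_d$ of order at least one is nonzero at $t_0$, then $y_d$ is monotone on a left neighborhood of $t_0$, and one of its two variations vanishes there. Otherwise, Taylor's formula gives, for small $\tau$ and all $n\geq1$,
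\begin{align*}
\sup_{[t_0-\tau,t_0]}|\dot y_d|\leq M^{n+2}((n+1)!)^2\frac{\tau^n}{n!}\leq M^2(4Mn\tau)^n .
\end{align*}
For $n=\lfloor1/(4\mathrm eM\tau)\rfloor$, the last expression is at most $\mathrm eM^2\exp(-1/(4\mathrm eM\tau))$. Hence (Y3) holds, and Theorem~\ref{Thm:exact} applies.

(ii) Let $\vartheta:=2/\nu\in(0,1)$, $\lambda:=(1-\vartheta)/2$ and $\rho:=\gamma_0/4$. Define
\begin{align}\label{eq:chatter}
b(T-\tau):=\rho\big(1+(\tau/T)^\lambda\big)\sin\big(\log(\tau/T)\big),\qquad 0<\tau\leq T,
\end{align}
and let $y:=y[b]$ on $[0,T)$. We have $b(0)=0$ and $|b|\leq2\rho$, and the limit points of $b$ at $T$ fill $[-\rho,\rho]$.

\emph{Step 1: Flatness at $T$.} For small $\tau$, put
\begin{align*}
\beta:=\rho\big(1+(\tau/T)^\lambda\big),\qquad \gamma:=\rho(2^\lambda-1)(\tau/T)^\lambda .
\end{align*}
Then $|b|\leq\beta$ on $[T-\tau,T)$, while $b(s)\leq-\beta-\gamma$ for some $s\in[T-2\mathrm e^{2\pi}\tau,T-2\tau]$. A load that turns ON during $[T-\tau,T)$ does so at a temperature at least $\xu-\beta$. If it was OFF at time $s$, then $X_s<\xu-\beta-\gamma$. If it was ON, it has turned OFF in the meantime, at a temperature at most $\xl+2\rho\leq\xu-\beta-\gamma$. In both cases it upcrosses $[\xu-\beta-\gamma,\xu-\beta]$ during $[T-2\mathrm e^{2\pi}\tau,T)$.

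The ratio $\gamma^2/\tau$ is a constant multiple of $\tau^{-\vartheta}$, and $\tau/\gamma\to0$. By Lemma~\ref{Lem:upper}(ii), this upcrossing has probability at most $4\exp(-c_1\tau^{-\vartheta})$ for some $c_1>0$. The same bound holds for turning OFF. Consequently, $y_T:=\lim_{t\uparrow T}y(t)$ exists, and
\begin{align}\label{eq:flat}
|y(T-\tau)-y_T|\leq C\exp(-c_1\tau^{-\vartheta}).
\end{align}
Since $b$ is bounded, Lemma~\ref{Lem:tube} and (R1) give $0<y_T<y_{\max}$.

\emph{Step 2: Bounds on the derivatives.} By Lemma~\ref{Lem:analytic}, $y$ is real analytic on $(0,T)$. Let $t=T-\tau$ with $\tau$ small. The function \eqref{eq:chatter} is holomorphic in $|w-t|<\tau/2$, where $|b|+|b'|\leq C/\tau$. Let $r:=\eta\tau^{2-\vartheta}$, with $\eta\in(0,1)$ to be chosen, and note that $6r<\tau/2$ for small $\tau$. Apply Lemma~\ref{Lem:analytic} with $t_*=T/2$, $t_1=t-2r$, $R=4r$ and $\Lambda=C/\tau$. The sector contains the disc $|w-t|\leq r$. On this disc, $F:=y-y_T$ satisfies
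\begin{align*}
|F|\leq C\exp(c_2\eta\tau^{-\vartheta}),
\end{align*}
where $C$ and $c_2$ do not depend on $\eta$ or $\tau$. On its real diameter, \eqref{eq:flat} gives $|F|\leq C\exp(-\frac12c_1\tau^{-\vartheta})$.

In either half-disc, the harmonic measure of the diameter at points with $|w-t|\leq r/2$ is at least an absolute constant $\omega>0$. Since $\log|F|$ is subharmonic, the two-constants theorem \cite[Section~4.3]{Ransford} yields
\begin{align*}
|F(w)|\leq C\exp\big((c_2\eta-\tfrac12\omega c_1)\tau^{-\vartheta}\big),\qquad |w-t|\leq r/2 .
\end{align*}
Fix $\eta$ so small that $c_3:=\frac12\omega c_1-c_2\eta>0$. Put $x:=\tau^{-\vartheta}$, so that $\tau^{-(2-\vartheta)}=x^{\nu-1}$. For $n\geq1$, Cauchy's estimate gives
\begin{align}\label{eq:gevrey}
|y^{(n)}(T-\tau)|\leq C\,n!\,(2/\eta)^n\,x^{(\nu-1)n}\exp(-c_3x)\leq M^{n+1}(n!)^\nu ,
\end{align}
with $M$ independent of $n$ and $\tau$. The last step uses $x^n\exp(-cx)\leq n!/c^n$ with $c=c_3/(\nu-1)$. The middle term of \eqref{eq:gevrey} also shows that every derivative of $y$ tends to $0$ at $T$.

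\emph{Step 3: Conclusion.} Let $y_d:=y$ on $[0,T)$ and $y_d:=y_T$ on $[T,\infty)$. By Step~2, $y_d\in G^\nu$. By Lemma~\ref{Lem:basic}(i) and Step~1, it satisfies (Y1) and (Y2). By Theorem~\ref{Thm:unique}, a continuous offset that vanishes at $0$ and tracks $y_d$ coincides with \eqref{eq:chatter} on every interval $[0,T']$ with $T'<T$. It therefore has no limit at $T$. $\hfill\blacksquare$

\begin{remark}
The reference just constructed satisfies (Y3) at every $t_0\neq T$. By \eqref{eq:gevrey}, both of its variations on $[T-\tau,T]$ are at most $\exp(-c\tau^{-\vartheta})$ for some $c>0$ and all small $\tau$. Thus the bound $\exp(-c/\tau)$ in (Y3) cannot be replaced by $\exp(-c/\tau^{\vartheta})$ for any $\vartheta<1$. The construction also shows that a set-point can oscillate infinitely often, with non-vanishing amplitude, while the measured power remains infinitely differentiable.
\end{remark}

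%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{Sec:concl}
Although the control is absent from the derivative of the total power, this power can be tracked exactly without modifying the output. Under (P), (F1) and (F2), each piecewise monotone or Gevrey-2 reference that meets the necessary conditions (Y1) and (Y2) is produced by a unique continuous offset. This offset is the high-gain limit of a feedback that measures only the power. At constant ambient temperature, the Gevrey order cannot be increased.

Several questions remain open. We have not shown that (Y3) is necessary for an individual reference, nor that the exact offset is differentiable when the reference is smooth and piecewise monotone. The bound \eqref{eq:B} does not say whether the offset settles as $t\to\infty$. Finally, forced switches would dominate the exponentially small fluxes compared in Lemma~\ref{Lem:compact}, so that including them requires a different argument.

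%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix: Proof of Lemma~\ref{Lem:analytic}}
We condition on $\theta$. All constants below are uniform on $\Theta$. The process $(Z,S)$ takes values in
\begin{align*}
\mathcal E:=\big((-\infty,\xu]\times\{0\}\big)\cup\big([\xl,\infty)\times\{1\}\big),
\end{align*}
and for $t\in[t_1,t_1+R)$ it satisfies
\begin{align*}
\diff{Z_t}=\big(-aZ_t+ax_a-\kappa S_t-ab(t)-b'(t)\big)\diff{t}+\sigma\diff{W_t}.
\end{align*}

\emph{Step 1: Decoupling the boundary conditions.} Let $D:=\sigma^2/2$ and $I:=(\xl,\xu)$, and let $\mu$ be the centered Gaussian law of variance $D/a$. Take a smooth function $\chi:\RR\to[0,1]$ that equals $0$ on a neighborhood of $(-\infty,\xl]$ and $1$ on a neighborhood of $[\xu,\infty)$. We identify an element $(\psi,\zeta)$ of the complex Hilbert space $\mathcal H:=L^2(\mu)\oplus L^2(I)$ with the function
\begin{align*}
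v(z,i):=\psi(z)+(i-\chi(z))\zeta(z),\qquad (z,i)\in\mathcal E,
\end{align*}
where $\zeta$ is extended by zero. The inverse map is given by $\psi=(1-\chi)v(\cdot,0)+\chi v(\cdot,1)$ and, on $I$, by $\zeta=v(\cdot,1)-v(\cdot,0)$. Hence the norm $\|v\|$ of $\mathcal H$ is equivalent to the $L^2(\mu)$ norm of $v$ over the two half-lines of $\mathcal E$.

Let $A(\psi,\zeta):=(D\psi''-az\psi',D\zeta'')$, with Dirichlet conditions for $\zeta$. This operator is self-adjoint and nonpositive. It has an orthogonal eigenbasis formed of Hermite polynomials and sines, and
\begin{align*}
\|(-A)^{1/2}v\|^2=D\|\psi'\|_{L^2(\mu)}^2+D\|\zeta'\|_{L^2(I)}^2 .
\end{align*}
Let $v$ be a finite combination of eigenfunctions. Each $v(\cdot,i)$ is smooth on its half-line and has polynomial growth. Since $\zeta$ vanishes at $\xl$ and $\xu$, the process $v(Z_t,S_t)$ does not jump at the switches. By It\^o's formula, its drift is $(Av+\mathcal B(t)v)(Z_t,S_t)$, where
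\begin{align*}
\mathcal B(t)v:=\big(ax_a-\kappa i-ab(t)-b'(t)\big)\partial_zv-az\big((i-\chi)\zeta\big)'-2D\chi'\zeta'-D\chi''\zeta .
\end{align*}
This formula is holomorphic in $t$ on the disc. Poincar\'e's inequality on $I$ gives $\|\mathcal B(t)v\|\leq C\Lambda\|(-A)^{1/2}v\|$. By the spectral theorem,
\begin{align}\label{eq:semigroup}
\|\mathrm e^{wA}\|\leq1,\qquad \|\mathcal B(t)\mathrm e^{wA}\|\leq C\Lambda|w|^{-1/2},\qquad |\arg w|\leq\pi/4 .
\end{align}

\emph{Step 2: The law is a bounded functional.} Put $\Phi_t(v):=\EE[v(Z_t,S_t)\mid\theta]$. Under the measure $\QQ$ of Lemma~\ref{Lem:basic}, the law of $Z_t$ is a mixture of Gaussian laws with bounded means and variance $(D/a)(1-\mathrm e^{-2at})$. For $t\in[t_*,T)$, this variance stays away from $0$ and from $D/a$, so that the law is at most $C\mu$. The density \eqref{eq:girsanov} has a bounded second moment. The Cauchy-Schwarz inequality therefore gives
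\begin{align}\label{eq:functional}
|\Phi_t(v)|\leq C\|v\|,\qquad t\in[t_*,T),
\end{align}
with $C$ independent of $\Lambda$.

\emph{Step 3: A convergent expansion.} Let $v$ be a finite combination of eigenfunctions, and let $t\in(t_1,t_1+R)$. Applying It\^o's formula to $r\mapsto(\mathrm e^{(t-r)A}v)(Z_r,S_r)$, we obtain
\begin{align*}
\Phi_t(v)=\Phi_{t_1}\big(\mathrm e^{(t-t_1)A}v\big)+\int_{t_1}^t\Phi_r\big(\mathcal B(r)\mathrm e^{(t-r)A}v\big)\diff{r}.
\end{align*}
By \eqref{eq:semigroup} and \eqref{eq:functional}, this identity extends to all $v\in\mathcal H$. Iterating it with $t=t_1+w$ leads to
\begin{align}\label{eq:dyson}
\Phi_{t_1+w}(v)=\sum_{n\geq0}w^n\int_{0<r_1<\dots<r_n<1}\Phi_{t_1}\Big(\mathrm e^{wr_1A}\prod_{j=1}^n\big[\mathcal B(t_1+wr_j)\,\mathrm e^{w(r_{j+1}-r_j)A}\big]v\Big)\diff{r_1}\cdots\diff{r_n},
\end{align}
where $r_{n+1}:=1$ and the factors are ordered from left to right. Indeed, the integral of $\prod_{j=1}^n(r_{j+1}-r_j)^{-1/2}$ over the simplex equals $\pi^{n/2}/\Gamma(1+n/2)$. Both the $n$-th term and the remainder containing $n$ factors $\mathcal B$ are thus bounded by
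\begin{align*}
C\|v\|\,\frac{(C\Lambda|w|^{1/2})^n}{\Gamma(1+n/2)} .
\end{align*}
Each term of \eqref{eq:dyson} is holomorphic for $0<|w|<R$, $|\arg w|<\pi/4$, and obeys the same bound there. Since $\sum_{n\geq0}x^n/\Gamma(1+n/2)\leq2\exp(x^2)$ for $x\geq0$, the sum is holomorphic and bounded by $C\|v\|\exp(C\Lambda^2R)$. Taking $v(z,i)=qi$ and averaging over $\theta$ proves the lemma. $\hfill\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
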